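\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\bigot}{\widetilde{\mathcal{O}}}
\newcommand{\ntot}{n_{\mathrm{tot}}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hV}{\widehat V}

\title{Concentration by Convolution: A Short Proof of the Optimal Sample Complexity for Reinforcement Learning in Continuous-Space MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
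We revisit the problem of finding an $\varepsilon$-optimal policy, from a generative model, in a $d$-dimensional Markov decision process whose Bellman operators preserve smoothness of order $\nu$. Maran, Metelli, Papini and Restelli showed that their perturbed least-squares value iteration solves it with $\bigot(\varepsilon^{-2-d/(\nu+1)})$ samples. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumption. The regression error is reproduced by a kernel of the type that perturbs the queries, so Jensen's inequality turns pointwise concentration into uniform concentration. No covering argument, auxiliary value function or smoothness estimate for the learned functions is needed. We also give elementary proofs of the two results of harmonic analysis that the original argument imports.
\end{abstract}

\section{Introduction}

In \emph{reinforcement learning} \citep[RL,][]{sutton}, an agent has to find a good policy for an unknown \emph{Markov decision process} (MDP) from sampled rewards and transitions. The number of samples it needs to come within $\varepsilon$ of the optimal return is its \emph{sample complexity}. For \emph{tabular MDPs} \citep{azar} and \emph{linear MDPs} \citep{jin}, this number scales as $\varepsilon^{-2}$. For \emph{Lipschitz MDPs} with a $d$-dimensional state-action space, it scales as $\varepsilon^{-2-d}$ \citep{sinclair}. Between these rates lie the \emph{$\nu$-smooth MDPs} of \citet{smooth}. For their periodic version, \citet[Theorem 4]{source} obtained the optimal rate $\bigot(\varepsilon^{-2-d/(\nu+1)})$ with a generative model. Their algorithm is least-squares value iteration (LSVI) with trigonometric features, where every query is randomly displaced according to the de la Vall\'ee Poussin kernel.

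The proof of that theorem is long. It first constructs an auxiliary sequence of projected value functions, and bounds their smoothness and their bias. An induction in four parts follows. It establishes a sharp regression bound on a finite set and a crude one on the whole space, uses the crude bound to control the derivatives of the learned function, chooses a cover accordingly, and propagates the errors. Three outside results are needed: a multivariate Jackson theorem \citep{schultz}, an $L^1$ bound for the multivariate kernel \citep{nemeth}, and a version of the theorem of \citet{kw}.

Later works have returned to the regression step. The closest is that of \citet{dupa}, who analyze the same estimator outside RL. They also pass through a cover and rely on the same kinds of outside results. \citet{beyond} study uniform errors for general features through Lebesgue constants. Their noise bound (Theorem 8) pays an extra square root of the number of features when the domain is infinite, which would spoil the rate here. For online RL, \citet{local} use local polynomials under a stronger assumption on the Bellman operator.

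\paragraph{Our Contribution.} We prove the theorem of \citet{source}, for their algorithm, in two steps. First, the supremum of the regression error is controlled by one application of Jensen's inequality (Proposition~\ref{prop:jensen}). This replaces the crude bound, the derivative estimates and the cover. Second, one recursion compares the learned functions directly with the optimal ones (Proposition~\ref{prop:propagation}). This removes the auxiliary sequence.

We assume none of the three outside results. The $L^1$ bound follows from geometric series and one elementary integral, the Jackson bound from iterating a Lipschitz estimate, and the existence of a design from a uniform grid. Beyond calculus and linear algebra, we use only the uniqueness of Fourier coefficients, the inequalities of Jensen and Markov, and Hoeffding's lemma.

\begin{rem}
The theorem, the algorithm and its unbiased targets are due to \citet{source}. Our contribution is the shorter route, whose ingredients have classical origins. Recursions like ours appear in \citet{gordon}, \citet{tvr} and \citet{zanette}, the loss of a greedy policy in \citet{singh}, and the variance computation for a design in \citet{lsw}. Integrating an exponential moment over the torus is the method of \citet{sz}, whose usual proof relies on Bernstein's inequality for derivatives \citep{kahane}. We use a reproducing kernel instead, as in common proofs of Nikol'skii's inequality. The generating function in Appendix~\ref{app:harmonic} is known from $\ell^1$ summability \citep{bx}. Jackson's kernel and the iteration of an averaging operator are standard in approximation theory; see \citet{dl} for background.
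\end{rem}

\section{Preliminaries}

The MDP has horizon $H$, states $\Ss=[-1,1]^{d_S}$ and actions $\As=[-1,1]^{d_A}$. We write $z=(s,a)\in\Zs=[-1,1]^d$, with $d=d_S+d_A$. At stage $h\in[H]$, the reward is $R_h(z)\in[0,1]$ and the next state has law $p_h(\cdot|z)$. All maps, including tie-breaking rules, are Borel. The symbol $\|\cdot\|_\infty$ denotes the supremum norm.

\paragraph{Value functions and Bellman operator.} Let $V_h^\pi(s)$ be the expected total reward of policy $\pi$ from state $s$ at stage $h$. The optimal value is $V_h^*(s)=\sup_aQ_h^*(s,a)$, where $Q_{H+1}^*=0$ and
\[
Q_h^*=\Ts_hQ_{h+1}^*,\qquad \Ts_hf(z):=R_h(z)+\E_{s'\sim p_h(\cdot|z)}\Big[\sup_{a'}f(s',a')\Big].
\]
These definitions give $\|\Ts_hf-\Ts_hg\|_\infty\le\|f-g\|_\infty$ and $\|Q_{h+1}^*\|_\infty\le H-1$ for $h\in[H]$.

\paragraph{Agent's goal.} A query $(z,h)$ to the \emph{generative model} returns $R_h(z)$ and a fresh draw from $p_h(\cdot|z)$. A policy $\widehat\pi$ is \emph{$\varepsilon$-optimal} if $\|V_1^*-V_1^{\widehat\pi}\|_\infty\le\varepsilon$. The agent must output one with probability at least $1-\delta$, and $n$ denotes its total number of queries.

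\paragraph{Smoothness of real functions.} The space $\mathcal C_p^{\nu,1}$ consists of the functions that are $2$-periodic in each variable and have Lipschitz derivatives up to order $\nu$. For $m\le\nu+1$, let $|f|_m:=\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty$, with an essential supremum at order $\nu+1$. The norm of the space is $\|f\|_{\mathcal C^{\nu,1}}:=|f|_{\nu+1}$. Points of $\Zs$ are added modulo $2$. We write $\mu$ for the uniform \emph{probability} measure, on $\Zs$ or on $[-1,1]$, and set
\[
\|f\|_{L^1}:=\int|f|\,d\mu,\qquad f*g(z):=\int f(z-y)g(y)\,d\mu(y),
\]
so that $\|f*g\|_\infty\le\|f\|_{L^1}\|g\|_\infty$.

\paragraph{Smoothness in MDPs.} We work under the assumption of \citet{source}.

\begin{ass}[$\nu$-Smooth MDP]\label{ass:smooth}
There is a constant $C_{\Ts}$ such that, for all $h\in[H]$ and $f\in\mathcal C_p^{\nu,1}$, we have $\Ts_hf\in\mathcal C_p^{\nu,1}$ and $\|\Ts_hf\|_{\mathcal C^{\nu,1}}\le C_{\Ts}(\|f\|_{\mathcal C^{\nu,1}}+1)$.
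\end{ass}

We use it only once. Iterating it from $Q_{H+1}^*=0$ shows that, for all $h\in[H]$,
\begin{equation}\label{eq:B}
Q_h^*\in\mathcal C_p^{\nu,1},\qquad\|Q_h^*\|_{\mathcal C^{\nu,1}}\le B:=1+C_{\Ts}+\dots+C_{\Ts}^H.
\end{equation}

\section{Trigonometric representation}

For $k\in\mathbb Z^d$, let $e_k(z):=e^{\mathrm i\pi k\cdot z}$. We call $\TT_N$ the space of real-valued functions in the span of $\{e_k:\|k\|_1\le N\}$, and $\widetilde N\le(2N+1)^d$ its dimension. The feature map $\varphi_N:\Zs\to\mathbb R^{\widetilde N}$ lists a basis of $\TT_N$, such as the products of sines and cosines of total degree at most $N$. The choice of basis does not affect a least-squares fit.

\subsection{Our Approach: Foundations}

At stage $h$, the algorithm computes an estimate $\hQ_h$ of $\Ps\Ts_h\hQ_{h+1}$, where $\Ps$ is a linear smoothing operator. Its error splits as
\begin{equation}\label{eq:split}
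\hQ_h-Q_h^*=\underbrace{\hQ_h-\Ps\Ts_h\hQ_{h+1}}_{\text{noise}}+\underbrace{\Ps(\Ts_h\hQ_{h+1}-\Ts_hQ_{h+1}^*)}_{\text{inherited error}}+\underbrace{\Ps Q_h^*-Q_h^*}_{\text{bias}}.
\end{equation}
The only function that $\Ps$ has to approximate is $Q_h^*$, which is smooth by \eqref{eq:B}. Unrolling this identity gives the following deterministic statement, proved in Appendix~\ref{app:main}.

\begin{prop}\label{prop:propagation}
Let $0<\gamma\le1\le\Lambda$, and let $\Ps$ be a linear operator on bounded Borel functions with $\|\Ps f\|_\infty\le\Lambda\|f\|_\infty$. Let $\hQ_1,\dots,\hQ_H$ be continuous and $\hQ_{H+1}=0$. Suppose that, for every $h\in[H]$,
\[
\text{\rm(a)}\ \ \|\Ps Q_h^*-Q_h^*\|_\infty\le\gamma,\qquad
\text{\rm(b)}\ \ \|\hQ_h-\Ps\Ts_h\hQ_{h+1}\|_\infty\le\frac{\gamma}{H}\big(1+\|\hQ_{h+1}\|_\infty\big).
\]
Then the greedy policy $\widehat\pi_h(s)\in\arg\max_a\hQ_h(s,a)$ is $8(2\Lambda)^H\gamma$-optimal.
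\end{prop}

Condition (b) measures the noise relative to the size of $\hQ_{h+1}$. It can therefore be checked at each stage separately, whether or not the other stages were accurate.

\subsection{Concentration by Convolution}

For even $N\ge2$, the Dirichlet and de la Vall\'ee Poussin kernels are
\[
D_n^0:=\sum_{\|k\|_1\le n}e_k,\qquad D_N:=\frac1{N/2+1}\sum_{n=N/2}^ND_n^0.
\]
With our normalization of the convolution, $D_n^0*f$ is the Fourier series of $f$ truncated at degree $n$. The kernel $D_N$ is real and even. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $\|k\|_1\le N/2$, and vanish for $\|k\|_1>N$. Hence
\begin{equation}\label{eq:basic}
D_N*f\in\TT_N,\qquad D_N*g=g\ \text{ for }g\in\TT_{N/2},\qquad\int D_N\,d\mu=1,\qquad\|D_N\|_\infty\le(2N+1)^d.
\end{equation}
The next two results bound the inherited error and the bias when $\Ps f=D_N*f$. Both are known, and both are proved in Appendix~\ref{app:harmonic}.

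\begin{prop}\label{prop:L1}
There is a constant $\Lambda\ge1$, depending only on $d$, such that $\|D_N\|_{L^1}\le\Lambda$ for all even $N\ge2$.
\end{prop}

\begin{prop}\label{prop:jackson}
There is a constant $J\ge1$, depending only on $d$ and $\nu$, such that $\|f-D_N*f\|_\infty\le JN^{-\nu-1}\|f\|_{\mathcal C^{\nu,1}}$ for all $f\in\mathcal C_p^{\nu,1}$ and all even $N\ge2$.
\end{prop}

The noise term is a random element of $\TT_N$ that is subgaussian at each fixed point. The following inequality bounds its supremum by an integral, which can then be exchanged with the expectation. From now on,
\[
M:=(4N+1)^d\ge\widetilde N.
\]

\begin{prop}\label{prop:jensen}
Every $g\in\TT_N$ satisfies $\displaystyle e^{\|g\|_\infty/\Lambda}\le M\int e^{|g|}\,d\mu$.
\end{prop}
\begin{proof}
Fix $z$. By \eqref{eq:basic}, $\psi(y):=|D_{2N}(z-y)|/\|D_{2N}\|_{L^1}$ is a probability density bounded by $M$. Since $g=D_{2N}*g$, we have $|g(z)|/\Lambda\le\int|g|\psi\,d\mu$. Jensen's inequality gives $e^{|g(z)|/\Lambda}\le\int e^{|g|}\psi\,d\mu\le M\int e^{|g|}\,d\mu$.
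\end{proof}

\section{Algorithms}

Algorithm~\ref{alg} is Algorithm 1 of \citet{source}. It has two ingredients. The first is the decomposition $D_N=\beta_+D_N^+-\beta_-D_N^-$, where $D_N^\pm$ are the positive and negative parts of $D_N$ rescaled to be probability densities with respect to $\mu$. Thus $\beta_++\beta_-=\|D_N\|_{L^1}\le\Lambda$.

The second is a \emph{quasi-optimal design}: a distribution $\rho$ on $\Zs$ such that $\Sigma:=\E_{z\sim\rho}[\varphi_N(z)\varphi_N(z)^\top]$ is invertible and
\begin{equation}\label{eq:design}
\sup_{z\in\Zs}\varphi_N(z)^\top\Sigma^{-1}\varphi_N(z)\le2\widetilde N,\qquad|\mathrm{supp}(\rho)|\le\max\{4\widetilde N\log\log\widetilde N,\,M\}.
\end{equation}
The original paper uses the first term of the maximum, so all its designs are covered. The second term also admits a uniform grid (Appendix~\ref{app:ls}).

\begin{algorithm}[t]
\caption{Perturbed LSVI \citep{source}, with inputs $N$ and $\ntot$}\label{alg}
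\begin{algorithmic}[1]
\STATE Take a quasi-optimal design $\rho$ and set $\hQ_{H+1}=0$, $\hV_{H+1}=0$.
\STATE Form a list $(z_i)$ in which each $z\in\mathrm{supp}(\rho)$ occurs $\lceil\ntot\rho(z)\rceil$ times.
\FOR{$h=H,\dots,1$}
\STATE For each $i$ and each sign, draw $\eta_i^\pm\sim D_N^\pm$ independently.
\STATE Query $(z_i+\eta_i^\pm,h)$ to get a reward $r_i^\pm$ and a next state $s_i^\pm$.
\STATE Set $y_i=\beta_+\big(r_i^++\hV_{h+1}(s_i^+)\big)-\beta_-\big(r_i^-+\hV_{h+1}(s_i^-)\big)$.
\STATE Set $\hQ_h=\arg\min_{q\in\TT_N}\sum_i(q(z_i)-y_i)^2$ and $\hV_h(\cdot)=\max_a\hQ_h(\cdot,a)$.
\ENDFOR
\STATE Return $\widehat\pi_h(s)\in\arg\max_a\hQ_h(s,a)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

We can now state the main theorem of \citet{source}, with explicit parameters. Every policy is $H$-optimal, so we may take $\varepsilon\le H$.

\begin{thm}\label{thm:main}
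Fix $0<\varepsilon\le H$ and $0<\delta<1$, and let $\gamma:=\varepsilon/(8(2\Lambda)^H)$. Run Algorithm~\ref{alg} on a $\nu$-Smooth MDP with
\[
N=2\left\lceil\tfrac12(JB/\gamma)^{\frac1{\nu+1}}\right\rceil=\bigo\big(\varepsilon^{-\frac1{\nu+1}}\big),\qquad
\ntot=\left\lceil\frac{4\Lambda^4H^2M}{\gamma^2}\log\frac{2HM}\delta\right\rceil.
\]
With probability at least $1-\delta$, the returned policy is $\varepsilon$-optimal. The total number of samples is
\[
n=\bigo\left(K(H,d)\,\varepsilon^{-\frac{d+2(\nu+1)}{\nu+1}}\log\frac{2HM}\delta\right)=\bigot\left(K(H,d)\,\varepsilon^{-\frac{d+2(\nu+1)}{\nu+1}}\right),
\]
where $K(H,d):=13^dH^3\Lambda^4(8JB)^{\frac d{\nu+1}}(2\Lambda)^{H\frac{d+2(\nu+1)}{\nu+1}}$.
\end{thm}

The proof, in Appendix~\ref{app:main}, checks the two conditions of Proposition~\ref{prop:propagation}. The choice of $N$ gives (a), and the choice of $\ntot$ gives (b).

\subsection{Strength of the result and comparison with state of the art}

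The exponent of $\varepsilon$ is that of \citet{source}, who observe that it matches the lower bound of \citet{wang} for noisy optimization. The factor $K(H,d)$ has the same exponential form as theirs in $C_{\Ts}$ and in the two kernel constants, which they do not evaluate. Our proof works with any valid $\Lambda$ and $J$, including the best ones. It also asks less of the MDP, since only \eqref{eq:B} is used.

\paragraph{Extension to noisy rewards.} The original paper notes that subgaussian reward noise is allowed, and this remains true here. Suppose that the rewards carry conditionally centered $\sigma_0$-subgaussian noise. The centered targets in Appendix~\ref{app:main} are then subgaussian with parameter $\sigma+\Lambda\sigma_0\le(1+\sigma_0)\sigma$ in place of $\sigma$. Appendix~\ref{app:ls} uses boundedness only through this property, so it suffices to multiply $\ntot$ by $(1+\sigma_0)^2$.

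\paragraph{Extension to piecewise polynomials.} If one is free to change the algorithm, Proposition~\ref{prop:propagation} gives the same rate in $\varepsilon$ with no harmonic analysis. The scheme combines anchor points \citep{zanette} with local polynomials \citep{local}, and is not needed for Theorem~\ref{thm:main}.

Cut $\Zs$ into $N^d$ equal cubes. On each cube, let $\Ps f$ be the interpolant of degree $\nu+1$ in each variable, at equispaced nodes that include the endpoints. There are $M'=((\nu+1)N+1)^d$ nodes in all, and $\Ps f$ is continuous. Rescaling to one cube shows that $\|\Ps f\|_\infty\le\Lambda'\max_{\rm nodes}|f|$, with $\Lambda'$ independent of $N$. Since interpolation fixes the Taylor polynomial of degree $\nu$ at the center of each cube,
\[
\|\Ps Q_h^*-Q_h^*\|_\infty\le(1+\Lambda')(d/N)^{\nu+1}B.
\]
Thus (a) holds for $\gamma=\varepsilon/(8(2\Lambda')^H)$ and some $N=\bigo(\varepsilon^{-1/(\nu+1)})$. Now let $\hQ_h$ interpolate the averages of $m=\lceil2(\Lambda'H/\gamma)^2\log(2HM'/\delta)\rceil$ fresh samples of $r+\hV_{h+1}(s')$ at each node. Given $\hQ_{h+1}$, these samples are bounded by $1+\|\hQ_{h+1}\|_\infty$. Hoeffding's inequality and a union bound then give (b) for all $h$ with probability at least $1-\delta$. The cost is $HM'm=\bigot(\varepsilon^{-2-d/(\nu+1)})$ samples.

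\section{Conclusions and future works}

We have derived the optimal sample complexity of perturbed LSVI from one recursion and one kernel. The bounded $L^1$ norm of the kernel controls the inherited error. Together with the reproduction of trigonometric polynomials, it also controls the bias and the supremum of the noise.

\paragraph{Future work.} Our recursion loses a factor $2\Lambda$ per stage, even when the bound $B$ in \eqref{eq:B} is small. It would be useful to know when the sample complexity can be polynomial in $B$ and $H$. Proposition~\ref{prop:jensen} needs only a reproducing kernel with bounded $L^1$ norm and polynomial height, so it may also replace covering arguments for other feature maps.

\appendix

\section{Harmonic Analysis}\label{app:harmonic}

This appendix proves the two results that \citet{source} derive from \citet{nemeth} and \citet{schultz}. A reader who accepts them can go directly to Appendix~\ref{app:ls}.

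\begin{proof}[Proof of Proposition~\ref{prop:L1}]
We show that $\Lambda=e(4d+8)^{d+1}$ works. For complex $|w|<1$, summing geometric series gives
\[
\sum_{n\ge0}D_n^0(z)w^n=\frac1{1-w}\sum_{k\in\mathbb Z^d}w^{\|k\|_1}e_k(z)=\frac1{1-w}\prod_{j=1}^dF_w(z_j),
\]
where
\begin{equation}\label{eq:poisson}
F_w(x):=\frac1{1-we^{\mathrm i\pi x}}+\frac{we^{-\mathrm i\pi x}}{1-we^{-\mathrm i\pi x}}=\frac{1-w^2}{(1-we^{\mathrm i\pi x})(1-we^{-\mathrm i\pi x})}.
\end{equation}
Take $w=re^{\mathrm i\pi t}$ with $r=N/(N+1)$, and write $u(t):=|1-re^{\mathrm i\pi t}|$. Multiplying the series by $w^{-n}$ and integrating against $d\mu(t)$ extracts $D_n^0(z)$. Since $r^{-N}\le e$, we have $|\sum_{n=N/2}^Nw^{-n}|\le2e/u(t)$, and therefore
\begin{equation}\label{eq:cauchy}
|D_N(z)|\le\frac{4e}{N+2}\int u(t)^{-2}\prod_{j=1}^d|F_w(z_j)|\,d\mu(t).
\end{equation}

Let $\kappa:=1/(d+1)$ and $I:=\int u^{-1-\kappa}\,d\mu$. With $b:=\min\{u(t+x),u(t-x)\}$, the two expressions in \eqref{eq:poisson} give $|F_w(x)|\le2/b$ and $|F_w(x)|\le2u(t)/b^2$. Their geometric mean with weights $1-\kappa$ and $\kappa$ yields
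\[
|F_w(x)|\le2u(t)^\kappa b^{-1-\kappa}\le2u(t)^\kappa\big(u(t+x)^{-1-\kappa}+u(t-x)^{-1-\kappa}\big).
\]
Hence $\|F_w\|_{L^1}\le4Iu(t)^\kappa$. Integrating \eqref{eq:cauchy} in $z$ and using $d\kappa-2=-1-\kappa$, we get
\[
\|D_N\|_{L^1}\le\frac{4e}{N+2}(4I)^d\int u^{d\kappa-2}\,d\mu=\frac{e(4I)^{d+1}}{N+2}.
\]
Finally, $u(t)^2=(1-r)^2+4r\sin^2(\pi t/2)$, so $u(t)\ge\max\{1/(N+1),|t|\}$ on $[-1,1]$. Splitting the integral at $|t|=1/(N+1)$ gives $I\le(1+1/\kappa)(N+1)^\kappa$. Thus $(4I)^{d+1}\le(4d+8)^{d+1}(N+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jackson}]
We show that $J=(1+\Lambda)(3d^2)^{\nu+1}$ works. Let $X\in\mathbb R^d$ have independent coordinates with density $\frac3{2\pi}(\sin x/x)^4$. Then $\E X_j^2=3/4$, so $\E\|X\|_1\le d$. The characteristic function $\chi$ of $X_j$ is a multiple of the fourfold convolution of the indicator of $[-1,1]$, so it vanishes outside $[-4,4]$. On $\mathcal C_p^{\nu,1}$, define
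\[
Ag(z):=\E\,g(z+\tau X),\qquad\tau:=3d/N.
\]

The operator $A$ multiplies the $k$-th Fourier coefficient by $\prod_j\chi(\pi\tau k_j)$. If $\|k\|_1>N/2$, some $j$ has $\pi\tau|k_j|>3\pi/2>4$. Therefore $Ag\in\TT_{N/2}$.

The operator $A$ also commutes with derivatives. For $|\alpha|\le m\le\nu$, the function $\partial^\alpha g$ is $|g|_{m+1}$-Lipschitz with respect to $\|\cdot\|_1$. Hence
\[
|g-Ag|_m\le\tau\,\E\|X\|_1\,|g|_{m+1}\le(3d^2/N)\,|g|_{m+1}.
\]
Applying this $\nu+1$ times, we see that $\xi:=(\mathrm{Id}-A)^{\nu+1}f$ satisfies $\|\xi\|_\infty\le(3d^2/N)^{\nu+1}\|f\|_{\mathcal C^{\nu,1}}$. The difference $f-\xi$ lies in the range of $A$, so convolution with $D_N$ fixes it, by \eqref{eq:basic}. Thus $\|f-D_N*f\|_\infty=\|\xi-D_N*\xi\|_\infty\le(1+\Lambda)\|\xi\|_\infty$.
\end{proof}

\section{Optimal Design and Least Squares}\label{app:ls}

A design satisfying \eqref{eq:design} always exists. Let $\rho$ be uniform on the grid $\{2j/(2N+1):j=-N,\dots,N\}^d$, which has at most $M$ points. The functions $e_k$ with $\|k\|_1\le N$ are orthonormal in $L^2(\rho)$. Changing to this basis gives $\varphi_N(z)^\top\Sigma^{-1}\varphi_N(z)=\sum_{\|k\|_1\le N}|e_k(z)|^2=\widetilde N$.

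The next result holds for every quasi-optimal design. It uses Hoeffding's lemma: if $|y|\le\sigma$, then $\E e^{\lambda(y-\E y)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

\begin{prop}\label{prop:ls}
Let $(z_i)$ be the list in Algorithm~\ref{alg}. Let $(y_i)$ be independent, with $|y_i|\le\sigma$ and $\E y_i=q(z_i)$ for some $q\in\TT_N$. With probability at least $1-\delta$, the least-squares fit $\widehat q\in\TT_N$ satisfies
\[
\|\widehat q-q\|_\infty\le2\Lambda\sigma\sqrt{M\log(2M/\delta)/\ntot}.
\]
\end{prop}
\begin{proof}
Let $G:=\sum_i\varphi_N(z_i)\varphi_N(z_i)^\top\succeq\ntot\Sigma$ and $c_i(z):=\varphi_N(z)^\top G^{-1}\varphi_N(z_i)$. The normal equations give $\widehat q=\sum_ic_iy_i$. Since $q\in\TT_N$, we also have $q=\sum_ic_iq(z_i)$. Therefore $g:=\widehat q-q\in\TT_N$ satisfies, by \eqref{eq:design},
\[
g(z)=\sum_ic_i(z)(y_i-\E y_i),\qquad\sum_ic_i(z)^2=\varphi_N(z)^\top G^{-1}\varphi_N(z)\le\frac{2M}{\ntot}.
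\]
Put $v:=\sigma^2M/\ntot$. By Hoeffding's lemma, $\E e^{\pm\lambda g(z)}\le e^{\lambda^2v}$ for all $z$ and all $\lambda>0$. Proposition~\ref{prop:jensen}, applied to $\lambda g$, then gives
\[
\E\,e^{\lambda\|g\|_\infty/\Lambda}\le M\int\E\,e^{\lambda|g(z)|}\,d\mu(z)\le2Me^{\lambda^2v}.
\]
Take $\ell:=\log(2M/\delta)$ and $\lambda:=\sqrt{\ell/v}$. By Markov's inequality, $\mathbb P(\|g\|_\infty>2\Lambda\sqrt{v\ell})\le2Me^{\ell-2\ell}=\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove the deterministic recursion, and then check its two conditions.

\begin{proof}[Proof of Proposition~\ref{prop:propagation}]
Let $\Delta_h:=\|\hQ_h-Q_h^*\|_\infty$, so that $\Delta_{H+1}=0$ and $1+\|\hQ_{h+1}\|_\infty\le H+\Delta_{h+1}$. Since $\Ts_h$ is non-expansive, \eqref{eq:split} gives
\[
\Delta_h\le\frac\gamma H(H+\Delta_{h+1})+\Lambda\Delta_{h+1}+\gamma\le2\Lambda\Delta_{h+1}+2\gamma.
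\]
As $2\Lambda\ge2$, it follows that $\Delta_h\le2\gamma(2\Lambda)^{H-h+1}$ and $\sum_{h=1}^H\Delta_h\le4\gamma(2\Lambda)^H$.

The action $a=\widehat\pi_h(s)$ maximizes $\hQ_h(s,\cdot)$, so $V_h^*(s)\le\hQ_h(s,a)+\Delta_h\le Q_h^*(s,a)+2\Delta_h$. Hence
\[
0\le V_h^*(s)-V_h^{\widehat\pi}(s)\le2\Delta_h+\E_{s'\sim p_h(\cdot|s,a)}\big[V_{h+1}^*(s')-V_{h+1}^{\widehat\pi}(s')\big].
\]
Iterating over the stages gives $\|V_1^*-V_1^{\widehat\pi}\|_\infty\le2\sum_h\Delta_h\le8(2\Lambda)^H\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:propagation} to $\Ps f=D_N*f$. This operator has norm at most $\Lambda$ by Proposition~\ref{prop:L1}, and $\gamma\le1$ because $\varepsilon\le H$.

\textbf{Bias.} By Proposition~\ref{prop:jackson}, \eqref{eq:B} and the choice of $N$, we have $\|\Ps Q_h^*-Q_h^*\|_\infty\le JBN^{-\nu-1}\le\gamma$. This is (a).

\textbf{Noise.} Fix $h$ and condition on the samples of stages $H,\dots,h+1$, which determine $\hQ_{h+1}$. The targets $y_i$ of stage $h$ are then independent, and $|y_i|\le\sigma:=\Lambda(1+\|\hQ_{h+1}\|_\infty)$. Given also $\eta_i^\pm$, the mean of $r_i^\pm+\hV_{h+1}(s_i^\pm)$ is $\Ts_h\hQ_{h+1}(z_i+\eta_i^\pm)$. Since $D_N$ is even,
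\[
\E y_i=\int(\beta_+D_N^+-\beta_-D_N^-)(\eta)\;\Ts_h\hQ_{h+1}(z_i+\eta)\,d\mu(\eta)=\Ps\Ts_h\hQ_{h+1}(z_i).
\]
The function $\Ps\Ts_h\hQ_{h+1}$ belongs to $\TT_N$ by \eqref{eq:basic}. By Proposition~\ref{prop:ls} and the choice of $\ntot$, with conditional probability at least $1-\delta/H$,
\[
\|\hQ_h-\Ps\Ts_h\hQ_{h+1}\|_\infty\le2\Lambda\sigma\sqrt{\frac{M\log(2HM/\delta)}{\ntot}}\le\frac\gamma H\big(1+\|\hQ_{h+1}\|_\infty\big).
\]
We remove the conditioning and take a union bound over $h$. With probability at least $1-\delta$, condition (b) holds at every stage, and then $\widehat\pi$ is $\varepsilon$-optimal.

\textbf{Number of samples.} By \eqref{eq:design}, $|\mathrm{supp}(\rho)|\le4M\log(2M)\le\ntot$. The list $(z_i)$ thus has at most $2\ntot$ entries. Each entry costs two queries per stage, so $n\le4H\ntot$. With $x:=(JB/\gamma)^{1/(\nu+1)}\ge1$, we have $N\le x+2$ and hence $M\le(13x)^d$. Therefore
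\[
n\le32\cdot13^dH^3\Lambda^4(JB)^{\frac d{\nu+1}}\,\gamma^{-2-\frac d{\nu+1}}\log\frac{2HM}\delta.
\]
Substituting $\gamma=\varepsilon/(8(2\Lambda)^H)$ gives the stated bound.
\end{proof}

\end{document}
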